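# The Price of Robustness to Dynamic Feedback in Multiple-Equation Specification Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a system of $N$ regressions whose common regressors and errors follow a stable finite-order VAR. The generalized Durbin Wald test of Moriya and Noda (2026) is valid when lagged regressors feed back into the errors, but is less powerful than GLS-based tests when they do not. We determine how much of this loss a test can recover while remaining valid under feedback. For $q$ restrictions, let $\rho_1,\dots,\rho_q\ge1$ be the efficiency gains from excluding feedback, and let $\nu=\sum_i(2\rho_i-1)^{-1}$. In the Gaussian limit experiment, the best guaranteed power at level $\ell$ against feedback-free alternatives with Wald noncentrality at least $\lambda$ is $\Phi(\lambda/\sqrt{2\nu+\lambda}-z_\ell)+o(1)$, as $\nu\to\infty$ or $\min_i\rho_i\to\infty$. With a common ratio $\rho$ and many restrictions, the Wald test can thus be improved by exactly the factor $\sqrt{2\rho-1}$, against $\rho$ for tests that give up robustness. A feasible conditional test attains this power when $N$ is fixed, or when the innovations are Gaussian and $N^2/T\to0$. Any improvement must cost some power against alternatives with feedback. For a common ratio we also find the optimal detection rate at every sparsity level.

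## 1 Introduction

Joint restrictions on a regression system, such as zero pricing errors across portfolios, can be tested under exogeneity conditions of different strength. A stronger condition yields a more precise estimator. A weaker condition protects the size of the test. A researcher who doubts the stronger condition needs to know how much power that protection has to cost.

Moriya and Noda (2026), hereafter MN, study this choice when regressors and errors follow a joint vector autoregression. They use three nested classes, $BD\subset GEXOG\subset EBD$, of which only the last lets lagged regressors enter the error equation. In their simulations, a feasible GLS test has higher size-adjusted power than their generalized Durbin (GD) test under $BD$ and $GEXOG$, but over-rejects under $EBD$. The GD test is valid in all three classes. Since the GD estimator is efficient in the Gaussian $EBD$ model with common regressors, its power loss may appear unavoidable.

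Much of the loss can in fact be avoided. Under the null hypothesis the vector of violations is zero, so its inner product with any other vector is zero too. This includes vectors built from the unknown feedback coefficients. The Wald test ignores this implication, which is informative when there is no feedback.

This paper makes four contributions. First, in the Gaussian limit experiment, we bound the power under $GEXOG$ of every test that is valid under $EBD$. The bound depends on the efficiency ratios $\rho_i$ through one number,
$$\nu=\sum_{i=1}^q\frac1{2\rho_i-1},$$
which takes the place of the $q$ degrees of freedom of the Wald test. The smallest detectable noncentrality is of order $1+\sqrt\nu$ for every $q$ and all ratios. We obtain the exact limiting power when $\nu$ or $\min_i\rho_i$ grows.

Second, we construct a conditional Durbin test that attains this power. It is asymptotically valid under MN's assumptions with common regressors and known lag order. It is also valid for uniformly stable Gaussian systems with $N^2/T\to0$.

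Third, we prove the bound in the Gaussian dynamic model itself. It holds at every $GEXOG$ system for fixed $N$. At uniformly stable $BD$ systems it holds as $q\to\infty$, however fast $N$ grows.

Last, for equal ratios in the limit experiment, we find the optimal rate when at most $s$ restrictions are violated. It is $1+(s/\rho)\log(1+\sqrt{q\rho}/s)$.

Section 2 presents the model, the test and the bounds. Section 3 gives an example, compares powers and treats sparse alternatives. Section 4 concludes. Proofs are in the Appendix.

### Related literature

Three strands of work bear on the problem.

The first concerns the trade-off between robustness and efficiency. Baillie et al. (2024), Perron and González-Coya (2026) and MN compare particular procedures under dynamic regressor–error dependence. For scalar parameters, Armstrong and Kolesár (2018) show that confidence intervals valid over a large model can gain little in a submodel, and Armstrong, Kline and Sun (2024) study adaptive estimation. For vectors, You, Yi and Cao (2026) obtain sharp radii of honest confidence balls with possibly biased auxiliary data, as the error probability tends to zero. Our criterion is the power of a fixed-level joint test.

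The second strand, on weak instruments, is the closest mathematically. We borrow from Moreira (2003) the idea of conditioning on a statistic that is sufficient under the null. When all $\rho_i$ are equal, our limit experiment coincides with the homoskedastic instrumental variables problem at one alternative value of the structural coefficient. Our test then has the form of the point optimal invariant similar test of Andrews, Moreira and Stock (2004). The constant $\sqrt{2\rho-1}$ is implicit in the many-instrument limit experiments of Andrews and Stock (2007) and Lim, Wang and Zhang (2024). What we add to this theory is a maximin solution for arbitrary unequal ratios. It is uniform in the size of the ratios and covers all valid tests, whether or not they are similar or invariant.

The third strand is minimax signal detection, from which we take the use of Gaussian, sign and spike priors (Ingster and Suslina, 2003; Baraud, 2002; Laurent, Loubes and Marteau, 2012; Collier, Comminges and Tsybakov, 2017). The detection results there have a simple null, whereas ours has an unrestricted nuisance vector. Using an independent statistic to direct a test also appears in Dai et al. (2012) and McCormack and Hoff (2023).

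## 2 Model and Test

### 2.1 Setup

We observe $y_t\in\mathbb R^N$ and $x_t\in\mathbb R^k$ for $t=1-p_0,\dots,T$, where
$$y_t=\alpha+Bx_t+u_t,\qquad w_t:=\begin{pmatrix}x_t-\mu\\u_t\end{pmatrix}=\sum_{j=1}^{p_0}\Psi_jw_{t-j}+\varepsilon_t,\qquad \Psi_j=\begin{pmatrix}\Psi_{xx,j}&\Psi_{xu,j}\\\Psi_{ux,j}&\Psi_{uu,j}\end{pmatrix}.$$
The process is stationary. The innovations $\varepsilon_t=(\varepsilon_{x,t}',\varepsilon_{u,t}')'$ are i.i.d. with mean zero, independent blocks, and covariance $\Sigma=\mathrm{diag}(\Sigma_{xx},\Sigma_{uu})$. The integers $k$ and $p_0$ are fixed and known. Everything else may depend on $T$. For a matrix, $\|\cdot\|$ is the operator norm.

**Assumption 1.** There are constants $C_0<\infty$ and $c_0\in(0,1)$, not depending on $T$, such that:

**[1]** $\|\mu\|\le C_0$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and the companion matrix $\mathbf A$ of the VAR satisfies $\|\mathbf A^j\|\le C_0c_0^j$ for all $j$.

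**[2]** Either (a) $N$ is fixed and $\mathbb E\|\varepsilon_t\|^4\le C_0$, or (b) $\varepsilon_t$ is Gaussian and $N^2/T\to0$.

Any fixed common-regressor system that satisfies MN's Assumption 1 satisfies [1] and [2](a).

Collect the feedback coefficients in $f=\mathrm{vec}(\Psi_{ux,1},\dots,\Psi_{ux,p_0})\in\mathbb R^n$, where $n=Nkp_0$. The class $EBD$ leaves $f$ free, $GEXOG$ imposes $f=0$, and $BD$ also imposes $\Psi_{xu,j}=0$ for all $j$. With $\kappa=(\alpha',\mathrm{vec}(B)')'$, we test
$$H_0:R\kappa=r,$$
where $R$ has $q$ rows, taken orthonormal without loss of generality. The level is $\ell\in(0,1)$, and $z_\ell=\Phi^{-1}(1-\ell)$.

Let $\hat B$ be the coefficient on $x_t$ in the Durbin regression of $y_t$ on a constant, $x_t$ and $p_0$ lags of $(x_t,y_t)$. Put $\hat\mu=\bar x$ and $\hat\alpha=\bar y-\hat B\bar x$. A least squares VAR with intercept, fitted to $(x_t,y_t-\hat Bx_t)$, gives $\hat\Psi_j$, $\hat\Sigma$ and $\hat f$.

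**Remark 1.** With common regressors, the Durbin residuals are orthogonal to all regressors in MN's second step, so that step returns $\hat B$. For a fixed system with $I-\sum_j\Psi_{uu,j}$ nonsingular, as MN require, the normal equation for the constant shows that their intercept is $\hat\alpha+O_p(1/T)$. We therefore call $\hat\kappa$ the GD estimator.

### 2.2 Reduction to a Gaussian experiment

Let $\xi_t=(w_{t-1}',\dots,w_{t-p_0}')'$, $\Gamma=\mathbb E\xi_t\xi_t'$ and $\Psi(1)=I-\sum_j\Psi_j$. Let $J_x$ be the selection matrix for which $J_x'\xi_t$ consists of the lags of $x_t-\mu$. Define
$$\Delta_0=\frac1{\sqrt T}\sum_{t=1}^T\varepsilon_t,\qquad \Delta_1=\frac1{\sqrt T}\sum_{t=1}^T\varepsilon_{u,t}\varepsilon_{x,t}'\Sigma_{xx}^{-1},\qquad \Delta_2=\frac1{\sqrt T}\sum_{t=1}^T\varepsilon_{u,t}\xi_t'\Gamma^{-1}J_x .$$
These are uncorrelated. After vectorization their covariances are $\Sigma$, $\Sigma_{xx}^{-1}\otimes\Sigma_{uu}$ and $(J_x'\Gamma^{-1}J_x)\otimes\Sigma_{uu}$. Write $\Delta_2=(\Delta_{2,1},\dots,\Delta_{2,p_0})$. Appendix A.3 shows that, up to $o_p(1)$,
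$$\begin{aligned}\sqrt T(\hat\alpha-\alpha)&=(0,I_N)\Psi(1)^{-1}\Delta_0-\Delta_1\mu,\qquad \sqrt T(\hat B-B)=\Delta_1,\\ \sqrt T(\hat\Psi_{ux,j}-\Psi_{ux,j})&=\Delta_{2,j}+\Psi_{uu,j}\Delta_1-\Delta_1\Psi_{xx,j}.\end{aligned}\tag{1}$$

Let $\Omega$ be the covariance matrix of the right-hand sides. Let $V$, $V_{f\kappa}$ and $V_{ff}$ be the implied covariance blocks for $(R\hat\kappa,\hat f)$. Set
$$D=V_{ff}-V_{f\kappa}V^{-1}V_{f\kappa}',\quad K=-D^{-1/2}V_{f\kappa}V^{-1/2},\quad a_T=\sqrt T\,V^{-1/2}(R\kappa-r),\quad d_T=\sqrt T\,D^{-1/2}f .$$
Thus $a_T$ is the standardized violation of $H_0$, and $d_T$ is the standardized feedback.

Hats denote plug-in estimates, with $\hat\Gamma$ the sample covariance of the lags in the fitted VAR. Define
$$\hat S=\sqrt T\,\hat V^{-1/2}(R\hat\kappa-r),\qquad \hat H=\sqrt T\,\hat D^{-1/2}\hat f+\hat K\hat S .$$
The GD Wald statistic is $\|\hat S\|^2$, with noncentrality $\|a_T\|^2$. The Gaussian counterpart of $(\hat S,\hat H)$ is the experiment
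$$S\sim\mathcal N(a,I_q),\qquad H\sim\mathcal N(Ka+d,I_n),\qquad S\text{ and }H\text{ independent},\quad K\text{ known}.\tag{2}$$

**Lemma 1.** *Under Assumption 1-[1], the eigenvalues of $\Omega$ are bounded above and away from zero, and $\|K\|$ is bounded. Suppose [2] also holds, and let $e_T=\sqrt{N/T}$. Then $\|\hat K-K\|=O_p(e_T)$. On an enlarged probability space there is a pair $(S,H)$ with law (2) at $(a_T,d_T)$ such that*
$$\|\hat S-S\|=o_p(1)+O_p(e_T\|a_T\|),\qquad \|\hat H-H\|=o_p(1)+O_p\big(e_T(\|a_T\|+\|d_T\|)\big).$$

*Proof.* See Appendix A.3.

Put $M=K'K$ and $U=K'H$. When $d=0$, the efficient estimator of $a$ is $(I+M)^{-1}(S+U)$, with covariance $(I+M)^{-1}$. The eigenvalues $\rho_1,\dots,\rho_q$ of $I+M$ are therefore the **efficiency ratios** from imposing $GEXOG$. Under $BD$ they are the variance ratios between GD and GLS.

### 2.3 The conditional test and the power bound

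Call a possibly randomized test $\varphi$ in (2) **robust** if $\mathbb E_{0,d}\varphi\le\ell$ for every $d$. The best power that a robust test can guarantee when there is no feedback is
$$\Pi_K(\lambda)=\sup_{\varphi\text{ robust}}\ \inf_{\|a\|^2\ge\lambda}\mathbb E_{a,0}\varphi .$$
Define
$$G=(I+2M)^{-1},\qquad \nu=\operatorname{tr}G=\sum_{i=1}^q\frac1{2\rho_i-1},\qquad \eta=\frac{\|G\|}{1+\nu},\qquad \zeta(\lambda)=\frac{\lambda}{\sqrt{2\nu+\lambda}}.$$
Note that $\eta\to0$ if either $\nu\to\infty$ or $\min_i\rho_i\to\infty$.

Our statistic and its $p$-value are
$$Q(S,U)=S'GS+2S'GU,\qquad \mathsf p_C=\mathbb P_Z\{Q(Z,U)\ge Q(S,U)\},\tag{3}$$
where $Z\sim\mathcal N(0,I_q)$ and the data are held fixed. The **conditional test** $\varphi_C$ rejects when $\mathsf p_C\le\ell$.

Under the null, $\mathsf p_C$ is uniform given $H$, so $\mathbb E_{0,d}\varphi_C=\ell$ for all $d$. The weights make $Q-\nu$ have mean zero under the null for every $d$, and mean $\|a\|^2$ when $d=0$.

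**Theorem 1 (Optimal power of robust tests).** *Consider experiment (2).*

*(i) For each $\pi\in(\ell,1)$ there are $c,C>0$, depending only on $(\ell,\pi)$, such that the following holds for all $q$, $n$ and $K$. If $\lambda\le c(1+\sqrt\nu)$, then $\Pi_K(\lambda)<\pi$. If $\|a\|^2\ge C(1+\sqrt\nu)$, then $\mathbb E_{a,0}\varphi_C\ge\pi$.*

*(ii) Along any sequence of $(q,n,K)$ with $\eta\to0$,*
$$\sup_{\lambda>0}\big|\Pi_K(\lambda)-\Phi(\zeta(\lambda)-z_\ell)\big|\to0,\qquad \sup_a\big|\mathbb E_{a,0}\varphi_C-\Phi(\zeta(\|a\|^2)-z_\ell)\big|\to0 .$$

*Proof.* See Appendices A.1 and A.2.

One test attains the bound for all $\lambda$. For large $q$ the Wald test has power $\Phi(\lambda/\sqrt{2q}-z_\ell)+o(1)$. Hence, when $\nu\to\infty$, the noncentrality needed for a given power can be reduced by the factor $\sqrt{q/\nu}$ and by no more.

The lower bound pairs each alternative $(a,0)$ with the null point $(0,Ka)$. At that point, feedback reproduces exactly the trace that the violation leaves in $H$.

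### 2.4 The conditional Durbin test

Let $\hat{\mathsf p}_C$ be (3) computed from $\hat S$, $\hat U=\hat K'\hat H$ and $\hat G=(I+2\hat K'\hat K)^{-1}$. Let $\hat{\mathsf p}_W$ be the $\chi^2_q$ $p$-value of $\|\hat S\|^2$.

The **conditional Durbin test** uses $\hat{\mathsf p}_C$ if $\|\hat H\|\le T^{1/4}$, and $\hat{\mathsf p}_W$ otherwise. It rejects when the chosen $p$-value is at most $\ell$.

**Theorem 2 (Validity and attainment).** *Suppose Assumption 1 holds and $\|a_T\|^2=O(q)$.*

*(i) Under $H_0$, the rejection probability tends to $\ell$ along every sequence of $EBD$ systems.*

*(ii) Under $GEXOG$, the rejection probability is $\mathbb E_{a_T,0}\varphi_C+o(1)$.*

*(iii) If $\|d_T\|/T^{1/4}\to\infty$, for example under fixed nonzero feedback, the test coincides with the GD Wald test with probability tending to one.*

*Proof.* See Appendix A.4.

Part (i) covers feedback of order $T^{-1/2}$. The switch does not distort size because, in (2), it depends only on $H$.

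### 2.5 The bound in the dynamic model

We next show that other functions of the time series cannot do better. Take Gaussian base systems with parameter $\theta_T^0$ that satisfy $H_0$, $GEXOG$ and Assumption 1-[1]. Here $\theta$ lists $(\kappa,\mu,\Psi_1,\dots,\Psi_{p_0},\Sigma_{xx},\Sigma_{uu})$. Evaluate $V$ and $K$ at $\theta_T^0$.

A **local sequence** consists of Gaussian systems with parameters $\theta_T^0+h_T/\sqrt T$, where $\|h_T\|^2=O(\sqrt q)$. A sequence of tests is **locally valid** if its rejection probability is at most $\ell+o(1)$ along every local sequence that satisfies $H_0$.

**Theorem 3 (Bound for all tests).** *Consider any locally valid sequence of tests.*

*(i) Let $N$, $R$ and $\theta^0$ be fixed. For all $\lambda,\epsilon>0$ there is a local $GEXOG$ sequence with $\|a_T\|^2\ge\lambda$ along which the lower limit of the power is at most $\Pi_K(\lambda)+\epsilon$.*

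*(ii) Let the base systems satisfy $BD$, let $q\to\infty$, and let $0<\lambda_T=O(\sqrt q)$. No relation between $N$ and $T$ is required. There is a local $BD$ sequence with $\|a_T\|^2\ge\lambda_T$ along which the power is at most $\Phi(\zeta(\lambda_T)-z_\ell)+o(1)$.*

*Proof.* See Appendix A.5.

When $N^2/T\to0$, local sequences satisfy Assumption 1 with slightly weaker constants, and they change $V$ and $K$ by $o(1)$ in norm. The conditional Durbin test is then locally valid and attains the bound in (ii). Its distance from the bound in (i) vanishes as $\eta\to0$.

## 3 Power Comparisons

### 3.1 An example with equal efficiency ratios

Take a $BD$ system with $k=p_0=1$, $\Psi_{xx,1}=\phi$, $\Psi_{uu,1}=\psi I_N$, $\Sigma_{xx}=1$ and any $\Sigma_{uu}$. For $H_0:\alpha=0$, equation (1) gives
$$V=\{(1-\psi)^{-2}+\mu^2\}\Sigma_{uu},\qquad V_{f\kappa}=\mu(\phi-\psi)\Sigma_{uu},\qquad V_{ff}=\{1-\phi^2+(\phi-\psi)^2\}\Sigma_{uu}.$$
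All efficiency ratios therefore equal
$$\rho=\frac{1+(1-\psi)^2\mu^2}{1+(1-\psi)^2\mu^2/\gamma},\qquad \gamma=1+\frac{(\phi-\psi)^2}{1-\phi^2}.$$
Every $\rho\ge1$ occurs. For a hypothesis that fixes all slopes, the common ratio is $\gamma$.

With equal ratios, $Q$ is an increasing function of $\|S+U\|^2$ given $U$. Moreover, $\|S+U\|^2/\rho$ is the Wald statistic of the efficient but nonrobust estimator. Thus $\varphi_C$ keeps the nonrobust statistic and changes only its critical value. It compares $\|S+U\|^2$ with a quantile of the $\chi_q^2$ law with noncentrality $\|U\|^2$.

**Corollary 1.** *In (2), let all ratios equal a fixed $\rho$ and let $q\to\infty$. The noncentrality needed to guarantee power $\pi\in(\ell,1)$ at $d=0$ is*
$$\{z_\ell+\Phi^{-1}(\pi)\}\,\frac{\sqrt{2q}}{\mathcal E}\,(1+o(1)).$$
*Here $\mathcal E=1$ for the GD Wald test, $\mathcal E=\sqrt{2\rho-1}$ for the best robust test, and $\mathcal E=\rho$ for the best test whose level is required only at $d=0$.*

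*Proof.* See Appendix A.6.

Noncentrality is proportional to $T$, so these factors can be read as sample size ratios.

| Gain from assuming $GEXOG$, $\rho$ | 1.1 | 1.5 | 2 | 5 |
|---|---|---|---|---|
| Gain available to a robust test, $\sqrt{2\rho-1}$ | 1.095 | 1.414 | 1.732 | 3 |
| Unavoidable price, $\rho/\sqrt{2\rho-1}$ | 1.004 | 1.061 | 1.155 | 1.667 |

For $\rho$ near one, the unavoidable price is $1+(\rho-1)^2/2+O((\rho-1)^3)$. The Wald test pays a first-order price where only a second-order price is necessary.

### 3.2 What an improvement must give up

Let $\mathsf p_W$ be the $\chi_q^2$ $p$-value of $\|S\|^2$, and let $\varphi_W=1\{\mathsf p_W\le\ell\}$.

**Proposition 1.** *The following hold in (2) for every $q$.*

*(i) If all ratios equal some $\rho>1$, then $\mathbb E_{a,0}\varphi_C>\mathbb E_{a,0}\varphi_W$ for every $a\ne0$.*

*(ii) Let $\varphi$ be robust and not almost everywhere equal to $\varphi_W$. Then every sphere $\|a\|^2=\lambda>0$ contains an $a$ with $\mathbb E_{a,-Ka}\varphi<\mathbb E_{a,-Ka}\varphi_W$.*

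*(iii) For $\epsilon\in(0,1)$, the test that rejects when $\mathsf p_C\le\epsilon\ell$ or $\mathsf p_W\le(1-\epsilon)\ell$ is robust. Its power is at least $(1-\epsilon)\mathbb E_{a,d}\varphi_W$ at every $(a,d)$. At $d=0$ its power is at least $\pi$ whenever $\|a\|^2\ge C(1+\sqrt\nu)$, where $C$ depends only on $(\epsilon,\ell,\pi)$.*

*Proof.* See Appendix A.6.

Part (i) uses the argument of Andrews, Moreira and Stock (2004). Part (ii) shows that every gain without feedback is paid for at some alternative with feedback. We give no power guarantee for $\varphi_C$ at such alternatives, so the combination in (iii) is preferable when they matter. In the spirit of the power enhancement of Fan, Liao and Yao (2015), it caps the relative loss at $\epsilon$ while keeping the optimal rate.

### 3.3 Sparse violations

MN's power experiments have one mispriced asset. In the example of Section 3.1 with diagonal $\Sigma_{uu}$, the vectors $\alpha$ and $a$ have the same support. This motivates alternatives with few nonzero coordinates.

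**Theorem 4 (Sparse alternatives).** *In (2), let all ratios equal $\rho\ge1$. For $1\le s\le q$ put*
$$\lambda_s=1+\frac s\rho\log\Big(1+\frac{\sqrt{q\rho}}s\Big).$$
*For each $\pi\in(\ell,1)$ there are $c,C>0$, depending only on $(\ell,\pi)$, such that the following holds for alternatives $(a,0)$ with at most $s$ nonzero coordinates. No robust test has power at least $\pi$ at all of them with $\|a\|^2\ge c\lambda_s$. Some robust test, which depends on $s$, has power at least $\pi$ at all of them with $\|a\|^2\ge C\lambda_s$.*

*Proof.* See Appendix A.7.

At $\rho=1$ this is the known rate $s\log(1+\sqrt q/s)$ (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). Giving up robustness divides that rate by $\rho$.

Robustness thus has two effects. It adds a floor of order one, and it moves the boundary between the sparse and dense regimes from $s=\sqrt q$ to $s=\sqrt{q\rho}$. If $s\le q^{1/2-\epsilon}$ for a fixed $\epsilon>0$ and $\rho\le s\log q$, robustness costs at most a constant factor.

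## 4 Conclusion

Protection against dynamic feedback costs less power than the variance of the GD estimator suggests. Against feedback-free alternatives, the best robust test replaces the $q$ degrees of freedom of the Wald test with $\sum_i(2\rho_i-1)^{-1}$. It can be computed from the Durbin regression and a fitted VAR.

Our results for the dynamic model are asymptotic, and we report no simulations. The gain is small when the ratios are near one, as in the example when the regressor and the errors are both nearly serially uncorrelated. The small-sample over-rejection that MN document for asymptotic Wald tests may also affect the conditional Durbin test. We have not studied a bootstrap version.

## Appendix

The letters $c,C$ denote positive constants that may change. Write $m_i=\rho_i-1$, $g_i=(1+2m_i)^{-1}$ and $g=\max_ig_i\le1$. Note that $2g_im_i=1-g_i$.

We use two facts about a nonconstant polynomial $X=Z'AZ+b'Z$ in a standard Gaussian vector of any dimension, with $A$ symmetric.

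**(F1)** If $\|A\|/\mathrm{sd}(X)\to0$, then $(X-\mathbb EX)/\mathrm{sd}(X)\Rightarrow\mathcal N(0,1)$. Indeed, the cumulant of order $j\ge3$ is at most $C_j\|A\|^{j-2}\mathrm{Var}(X)$ in absolute value.

**(F2)** $\sup_x\mathbb P\{|X-x|\le\delta\,\mathrm{sd}(X)\}\le C\sqrt\delta$ for a universal $C$ (Carbery and Wright, 2001).

### A.1 Proof of Theorem 1: power of the conditional test

Let $d=0$, $\lambda=\|a\|^2$, $\sigma^2=2\nu+\lambda$ and $\zeta=\lambda/\sigma$. Write $S=a+Z_1$ and $U=Ma+M^{1/2}Z_2$, with $Z_1,Z_2$ independent standard Gaussian vectors. Since $G(I+2M)=I$,
$$Q-\nu=\lambda+(Z_1'GZ_1-\nu)+2Z_1'GM^{1/2}Z_2+2Z_1'G(I+M)a+2Z_2'M^{1/2}Ga .$$
The four random terms are uncorrelated. Let $Q^*=Q(Z,U)$, so that $\mathbb E(Q^*\mid U)=\nu$. Using $2g_im_i=1-g_i$,
$$\mathrm{Var}\,Q=2\nu+\sum_i(1+4g_i-g_i^2)a_i^2\le4\sigma^2,\qquad \mathrm{Var}\,Q^*=2\nu+\sum_i(1-g_i)^2a_i^2\le\sigma^2.\tag{4}$$

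The test can accept only if $Q-\nu<\lambda/2$ or $\mathbb P(Q^*-\nu\ge\lambda/2\mid U)>\ell$. Chebyshev's and Markov's inequalities give
$$1-\mathbb E_{a,0}\varphi_C\le\frac{20}{\ell\zeta^2}.\tag{5}$$
This proves the second claim of (i).

For the second claim of (ii), take any sequence of $(K,a)$ with $\eta\to0$. Passing to subsequences, there are three cases.

If $\zeta\to\infty$, then (5) gives power tending to one.

If $\lambda\to0$, the laws at $(a,0)$ and $(0,Ka)$ merge in total variation. The power tends to $\ell$, and $\zeta\le\sqrt\lambda\to0$.

Finally, suppose $\zeta$ is bounded and $\lambda\ge c$. Then $g/\sigma^2\le C\eta\to0$ and $g\lambda/\sigma^2\le\zeta\sqrt g/\sigma\to0$. Both variances in (4) are therefore $\sigma^2(1+o(1))$. The quadratic part of $Q$ in $(Z_1,Z_2)$ has norm at most $g+\sqrt{g/2}=o(\sigma)$. By (F1),
$$(Q-\nu-\lambda)/\sigma\Rightarrow\mathcal N(0,1).$$

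Given $U$, the variance of $Q^*$ is $v(U)=2\operatorname{tr}G^2+4\|GU\|^2$, and $\mathbb Ev(U)=\mathrm{Var}\,Q^*$. Any Gaussian vector $X$ satisfies $\mathrm{Var}\|X\|^2\le4\|\mathrm{Cov}X\|\,\mathbb E\|X\|^2$. Hence $\mathrm{Var}\,v(U)\le8g\sigma^2=o(\sigma^4)$, and $v(U)/\sigma^2\to1$ in probability. Applying (F1) conditionally, the conditional $(1-\ell)$ quantile of $(Q^*-\nu)/\sigma$ tends to $z_\ell$ in probability. The power is thus $\Phi(\zeta-z_\ell)+o(1)$.

Since $\zeta(\cdot)$ is increasing, we also obtain $\Pi_K(\lambda)\ge\Phi(\zeta(\lambda)-z_\ell)-o(1)$ uniformly in $\lambda$. ∎

### A.2 Proof of Theorem 1: bounds for all robust tests

The Neyman–Pearson lemma for $(0,Ka)$ against $(a,0)$ shows that every robust test satisfies
$$\mathbb E_{a,0}\varphi\le\Phi(\|a\|-z_\ell).\tag{6}$$

Given a prior on $a$, let $P_1$ be the mixture of the laws at $(a,0)$, and $P_0$ the mixture of the laws at $(0,Ka)$. The vector $H$ has the same law under both. Under $P_0$, $S$ is standard Gaussian and independent of $H$. The likelihood ratio is therefore
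$$\mathcal L=\int e^{a'S-\|a\|^2/2}\,\mathrm{Post}(da\mid H),$$
where $\mathrm{Post}$ is the posterior of $a$ given $H$ alone. Let $a$ and $\tilde a$ be conditionally independent draws from it. Integrating out $S$ and applying the Cauchy–Schwarz inequality, every robust test satisfies
$$\mathbb E_{P_1}\varphi\le\ell+(\mathbb E_{P_0}\mathcal L^2-1)^{1/2},\qquad \mathbb E_{P_0}\mathcal L^2=\mathbb E\,e^{a'\tilde a}.\tag{7}$$

Rotate so that $M$ is diagonal. The posterior depends on $H$ only through the variables $U_i$, which given $a$ are independent $\mathcal N(m_ia_i,m_i)$.

**Part (i).** Let the $a_i$ be independent and uniform on $\{\pm\sqrt{\tau_i}\}$, where $\tau_i=\lambda g_i/\nu$. Then $\|a\|^2=\lambda$. The posterior mean of the sign of $a_i$ is $\tanh(\sqrt{\tau_i}U_i)$.

Put $h=m_i\tau_i$. The second moment of a posterior mean equals its mean product with the variable itself. Here this is $\mathbb E\tanh(h+\sqrt hZ)$ for a standard normal $Z$. That expectation is at most $h$, because
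$$\tfrac12\{\tanh(h+x)+\tanh(h-x)\}=\frac{\sinh2h}{\cosh2h+\cosh2x}\le\tanh h .$$
Consequently
$$\mathbb E\,e^{a'\tilde a}\le\prod_i(\cosh\tau_i+m_i\tau_i\sinh\tau_i)\le\exp\sum_i\tau_i^2\big(\tfrac12+m_i\big)=\exp\frac{\lambda^2}{2\nu}.$$
If $\lambda\le c(1+\sqrt\nu)$, then $\lambda\le2c$ or $\lambda\le2c\sqrt\nu$. For small $c$, (6) in the first case and (7) in the second give $\Pi_K(\lambda)<\pi$.

**Part (ii).** We prove a local version, which is also needed for Theorem 3.

**Lemma A.1.** *Suppose $g/\nu\to0$ and $0<\lambda=O(\sqrt\nu)$. If $\sup_{\|a\|^2\le2\lambda}\mathbb E_{0,Ka}\varphi\le\ell+o(1)$, then*
$$\inf_{\lambda\le\|a\|^2\le2\lambda}\mathbb E_{a,0}\varphi\le\Phi(\zeta(\lambda)-z_\ell)+o(1).$$

*Proof.* Fix $\delta\in(0,1)$. Put $\omega=(1+\delta)\lambda/\nu$ and $\tau_i=\omega g_i$, and take independent $a_i\sim\mathcal N(0,\tau_i)$. Then $\|a\|^2$ has mean $(1+\delta)\lambda$ and squared coefficient of variation at most $2g/\nu$. So $\lambda\le\|a\|^2\le2\lambda$ with probability tending to one. Also $\max_i\tau_i\le Cg/\sqrt\nu\to0$.

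The posterior of $a_i$ is $\mathcal N(b_i,v_i)$, where $v_i=\tau_i/(1+\tau_im_i)$ and $b_i=v_iU_i$. The $b_i$ are independent $\mathcal N(0,\beta_i)$ with $\beta_i=\tau_i-v_i$. Thus
$$\log\mathcal L=\sum_i\left\{\frac{v_iS_i^2+2S_ib_i-b_i^2}{2(1+v_i)}-\frac12\log(1+v_i)\right\}.$$
Under $P_0$, the mean and variance of the $i$th term are
$$\frac12\left\{\frac{v_i-\beta_i}{1+v_i}-\log(1+v_i)\right\}\qquad\text{and}\qquad\frac{2v_i^2+4\beta_i+2\beta_i^2}{4(1+v_i)^2}.$$
Let $\mathcal J=\sum_i(\beta_i+v_i^2/2)$. Then $\log\mathcal L$ has mean $-\tfrac12\mathcal J(1+o(1))$ and variance $\mathcal J(1+o(1))$. Moreover,
$$\mathcal J\le\sum_i\frac{\tau_i^2(m_i+\frac12)}{1+\tau_im_i}=\sum_i\frac{\omega^2g_i}{2+\omega-\tau_i}=(1+o(1))\frac{\omega^2\nu}{2+\omega}\le(1+o(1))(1+\delta)^2\zeta(\lambda)^2 .$$
The right side is bounded, so we may pass to a subsequence with $\mathcal J\to\mathcal J_0$.

As a quadratic form in standard Gaussian variables, $\log\mathcal L$ has norm $O(\max_i\sqrt{\tau_i})=o(1)$. By (F1), or by Chebyshev's inequality if $\mathcal J_0=0$, it converges under $P_0$ to $\mathcal N(-\mathcal J_0/2,\mathcal J_0)$.

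We have $\mathbb E_{P_0}\varphi\le\ell+o(1)$. The Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapter 6) then give $\mathbb E_{P_1}\varphi\le\Phi(\sqrt{\mathcal J_0}-z_\ell)+o(1)$. The infimum in the lemma is at most $\mathbb E_{P_1}\varphi+o(1)$. Now let $\delta\downarrow0$. ∎

To finish, take any sequence of $(K,\lambda)$ with $\eta\to0$ and pass to subsequences. If $\zeta(\lambda)\to\infty$, there is nothing to prove. If $\nu\to0$, use (6) together with $0\le\sqrt\lambda-\zeta(\lambda)\le\sqrt{2\nu}$.

Otherwise $\nu\ge c$ and $\zeta=\zeta(\lambda)$ is bounded. Then $g/\nu\le C\eta\to0$ and $\lambda\le\zeta^2+\zeta\sqrt{2\nu}=O(\sqrt\nu)$, so Lemma A.1 applies. ∎

### A.3 Proof of Lemma 1

**Eigenvalue bounds.** By Assumption 1-[1], the VAR polynomial and its inverse are bounded on the unit circle. Hence the spectral density of $w_t$, the matrix $\Gamma$, and the covariance of $(0,I_N)\Psi(1)^{-1}\Delta_0$ have eigenvalues in $[c,C]$.

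The map in (1) from $((0,I_N)\Psi(1)^{-1}\Delta_0,\Delta_1,\Delta_2)$ only adds bounded linear functions of $\Delta_1$ to the other two blocks. It is therefore bounded with a bounded inverse. This gives the claims on $\Omega$ and $K$.

**Linearization.** The sample mean and sample second moment matrix of $(\varepsilon_t,\xi_t)$ are within $O_p(e_T)$ of their expectations in norm. In case (a), and for the means in case (b), this follows from Chebyshev's inequality.

For the second moments in case (b), any unit linear combination of $(\varepsilon_t,\xi_t)$ is a Gaussian series with bounded spectral density. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), its sample second moment deviates by more than $x\le1$ with probability at most $2e^{-cTx^2}$. A union bound over a $1/4$-net of size $e^{CN}$ gives the rate.

Let $\tilde\Psi$ and $\tilde\Sigma$ come from the infeasible least squares VAR, with intercept, for $w_t$. The preceding bounds give
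$$\tilde\Psi-\Psi=\frac1T\sum_t\varepsilon_t\xi_t'\Gamma^{-1}+O_p(e_T^2),\quad \tilde\Sigma=\frac1T\sum_t\varepsilon_t\varepsilon_t'+O_p(e_T^2),\quad \Psi(1)\bar w=\bar\varepsilon+O_p(e_T^2).$$
By the Frisch–Waugh theorem, $\delta_B:=\hat B-B=\tilde\Sigma_{ux}\tilde\Sigma_{xx}^{-1}=O_p(e_T)$. Also $\hat\alpha-\alpha=\bar u-\delta_B\bar x$. Up to constants, the feasible VAR is fitted to $(x_t,u_t-\delta_Bx_t)$, so
$$\hat\Psi_{ux,j}=\tilde\Psi_{ux,j}+\tilde\Psi_{uu,j}\delta_B-\delta_B\tilde\Psi_{xx,j}-\delta_B\tilde\Psi_{xu,j}\delta_B .$$

This proves (1) with remainder $O_p(\sqrt Te_T^2)=O_p(N/\sqrt T)=o_p(1)$. The matrices in (1) have a bounded number of columns, so the same holds in Euclidean norm after vectorization.

Every estimate entering $\hat\Omega$ is within $O_p(e_T)$ of its target. Inversion and square roots are Lipschitz on symmetric matrices with eigenvalues in $[c,C]$. Thus $\hat V^{-1/2}$, $\hat D^{-1/2}$ and $\hat K$ are also within $O_p(e_T)$ of their targets.

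**Coupling.** We show that $(\Delta_0,\Delta_1,\Delta_2)$ is within $o_p(1)$ of a centered Gaussian vector with the same covariance.

In case (a), it is a normalized sum of martingale differences with bounded fourth moments. Their average conditional covariance differs from its mean by $o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980) and Strassen's coupling theorem (Dudley, 2002, Section 11.6) give the claim.

In case (b) we use the standard device of completing the conditional variance. Let $b_t=(1,\varepsilon_{x,t}'\Sigma_{xx}^{-1},\xi_t'\Gamma^{-1}J_x)'$ and $W=\mathbb Eb_tb_t'$. The dimension of $b_t$ is fixed, $W$ has eigenvalues in $[c,C]$, and $T^{-1}\sum_tb_tb_t'-W=O_p(T^{-1/2})$.

Choose $\delta_T$ with $T^{-1/2}\ll\delta_T\ll1/N$, and define
$$\chi_t=1\Big\{\sum_{j=1}^tb_jb_j'\preceq T(1+\delta_T)W\Big\},\qquad \Lambda=(1+\delta_T)W-\frac1T\sum_t\chi_tb_tb_t'\succeq0,$$
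$$Y=\frac1{\sqrt T}\sum_t\chi_t\varepsilon_{u,t}b_t'+\Xi\Lambda^{1/2}.$$
Here $\Xi$ is independent of the data and has i.i.d. $\mathcal N(0,\Sigma_{uu})$ columns.

Starting from the presample, reveal $\varepsilon_{x,1},\varepsilon_{u,1},\dots,\varepsilon_{x,T},\varepsilon_{u,T},\Xi$ in that order. Any linear functional $X$ of $(T^{-1/2}\sum_t\varepsilon_{x,t},Y)$ is then a sum of conditionally centered Gaussian increments. Their conditional variances add up to a nonrandom number $v$, so iterated conditioning gives $\mathbb Ee^{iX+v/2}=1$. The pair is therefore exactly Gaussian with independent components, and $\mathrm{vec}\,Y$ has covariance $(1+\delta_T)W\otimes\Sigma_{uu}$.

With probability tending to one, all $\chi_t=1$ and $\|\Lambda\|\le C\delta_T$. Hence $Y/\sqrt{1+\delta_T}$ is within $O_p(\sqrt{N\delta_T})=o_p(1)$ of $T^{-1/2}\sum_t\varepsilon_{u,t}b_t'$. The columns of this last matrix are the $u$-block of $\Delta_0$, followed by $\Delta_1$ and $\Delta_2$. This proves the claim.

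Finally, substitute the Gaussian vector in (1) and standardize with the true $V$, $D$ and $K$ to obtain $(S,H)$. Using the estimated matrices instead adds an error $O_p(e_T(\sqrt N+\|a_T\|))$ to $S$, and $O_p(e_T(\sqrt N+\|a_T\|+\|d_T\|))$ to $H$. Since $e_T\sqrt N\to0$, the lemma follows. ∎

### A.4 Proof of Theorem 2

We have $q\le(k+1)N$, $e_T\sqrt q\to0$, $e_TT^{1/4}\to0$ and $\sqrt N=o(T^{1/4})$. Lemma 1 gives $\|\hat S-S\|=o_p(1)$, $\|\hat G-G\|=O_p(e_T)$ and $G\succeq cI$.

Suppose first that $\|d_T\|=O(T^{1/4})$. Then $\|\hat H-H\|$ and $\|\hat G\hat U-GU\|$ are $o_p(1)$. Let $X(Z)=Q(Z,U)-Q(S,U)$, and let $\hat X(Z)$ be its estimated version.

Given the data, $X(Z)$ has standard deviation at least $c(\sqrt q+\|U\|)$. Since $\|S\|=O_p(\sqrt q)$, the conditional $L^2$ norm of $\hat X-X$ is
$$O_p(qe_T)+o_p(1)(1+\|S\|+\|U\|)=o_p(\sqrt q+\|U\|).$$
By (F2) and Chebyshev's inequality, $|\hat{\mathsf p}_C-\mathsf p_C|\le C\sqrt\delta+o_p(1)$ for every $\delta>0$. So $\hat{\mathsf p}_C-\mathsf p_C=o_p(1)$. The same argument with $G=I$ and $U=0$ gives $\hat{\mathsf p}_W-\mathsf p_W=o_p(1)$, for any $d_T$.

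Next, $\|\hat H\|^2-\|H\|^2=o_p(1+\|H\|)$, while $\mathrm{Var}\|H\|^2\ge\mathbb E\|H\|^2\ge1$. By (F2), the events $\{\|\hat H\|\le T^{1/4}\}$ and $\{\|H\|\le T^{1/4}\}$ agree with probability tending to one.

Suppose instead that $\|d_T\|/T^{1/4}\to\infty$. Then Lemma 1 gives $\|\hat H\|=\|d_T\|(1+o_p(1))$, which proves (iii).

For (i), pass to a subsequence in one of these two cases. Under $H_0$, both $\mathsf p_C$ and $\mathsf p_W$ are uniform given $H$. Any choice between them based on $H$ is therefore uniform. The feasible $p$-value is within $o_p(1)$ of such a choice, which proves (i).

For (ii), $d_T=0$ and $\|\hat H\|=O_p(\sqrt N)$, so $\hat{\mathsf p}_C$ is used with probability tending to one. It remains to show that $\limsup\mathbb P\{|\mathsf p_C-\ell|\le\delta\}\to0$ as $\delta\downarrow0$.

If $q$ stays bounded, the Cauchy–Schwarz inequality relative to the null point $(0,Ka_T)$ bounds this probability by $e^{\|a_T\|^2/2}\sqrt{2\delta}$. If $q\to\infty$, then $\nu\ge cq\to\infty$, and the claim follows from Theorem 1(ii) at levels $\ell\pm\delta$. ∎

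### A.5 Proof of Theorem 3

**Part (i).** A stable Gaussian VAR is locally asymptotically normal, and its Gaussian maximum likelihood estimator has asymptotic covariance equal to the inverse information (Taniguchi and Kakizawa, 2000). Our $\theta$ is a smooth invertible reparametrization of the VAR for $(x_t,y_t)$.

Let $\mathcal I$ be the information, $X_T$ the normalized score, and $P$ the matrix with $P\theta=(R\kappa,f)$. The estimator $(\hat\kappa,\hat f)$ differs from the conditional maximum likelihood estimator by $O_p(1/T)$. Hence $P\mathcal I^{-1}P'$ is the matrix with blocks $V$, $V_{f\kappa}$ and $V_{ff}$.

Take a subsequence along which $(\varphi_T,X_T)$ converges in law under $\theta^0$. By Le Cam's third lemma, for every $h$ the power at $\theta^0+h/\sqrt T$ converges to the power of one randomized test based on $X\sim\mathcal N(\mathcal Ih,\mathcal I)$.

Restrict to $h=\mathcal I^{-1}P'(P\mathcal I^{-1}P')^{-1}b$ with $b=(V^{1/2}a,D^{1/2}d)$, so that $Ph=b$. In this subfamily $P\mathcal I^{-1}X$ is sufficient, and after standardization it has law (2). Conditioning on it yields a robust test in (2) with the same power function. The definition of $\Pi_K$ gives the claim.

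**Part (ii).** Perturb only $(\alpha,B,\Psi_{ux,j})$, by $h/\sqrt T$ with $h=(\alpha_h,B_h,F_1,\dots,F_{p_0})$. Because $\Psi_{xu,j}=0$, the system stays stable. The law of the $x$ process does not change, and that process is independent of $\{\varepsilon_{u,t}\}$.

Let $\Psi_{uu}(L)=I-\sum_j\Psi_{uu,j}L^j$ and $\upsilon_t=(1,\varepsilon_{x,t}',\xi_t'J_x)'$. Direct substitution gives
$$\Psi_{uu}(L)(y_t-\alpha^0-B^0x_t)=T^{-1/2}\Theta_h\upsilon_t+\varepsilon_{u,t},$$
$$\Theta_h=\big(\Psi_{uu}(1)(\alpha_h+B_h\mu),\ B_h,\ \{F_j-\Psi_{uu,j}B_h+B_h\Psi_{xx,j}\}_j\big).$$
Under $BD$, the map $h\mapsto\Theta_h$ inverts the map (1) from $(\Delta_{0,u},\Delta_1,\Delta_2)$, where $\Delta_{0,u}$ is the $u$-block of $\Delta_0$. That triple has covariance $(\mathbb E\upsilon_t\upsilon_t')^{-1}\otimes\Sigma_{uu}$. Therefore
$$\mathbb E\|\Sigma_{uu}^{-1/2}\Theta_h\upsilon_t\|^2=h'\Omega^{-1}h .$$

Condition on the whole path $(x_t)_{t\le T}$. The observed $y$'s are then Gaussian, with covariance free of $h$ and a mean shift linear in $h$. The squared Mahalanobis norm of the shift is
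$$\operatorname{tr}\Big(\Theta_h'\Sigma_{uu}^{-1}\Theta_h\,\frac1T\sum_{t=1}^T\upsilon_t\upsilon_t'\Big)$$
plus a contribution from the $p_0$ initial observations. By Assumption 1-[1], that contribution is at most $CT^{-1}\|\Theta_h\|^2(\sum_{j\ge0}c_0^j\|\upsilon_{-j}\|)^2$, and $\|\Theta_h\|^2\le Ch'\Omega^{-1}h$.

The vector $\upsilon_t$ has fixed dimension and depends only on the $x$ path. So there are $\delta_T\to0$ and an event for that path, with probability tending to one, on which the squared norm is at most $(1+\delta_T)h'\Omega^{-1}h$ for all $h$ simultaneously. Neither $\delta_T$ nor the event involves $N$.

Let $h(a,d)$ minimize $h'\Omega^{-1}h$ subject to $a_T=a$ and $d_T=d$. It is linear in $(a,d)$. The minimum equals $\|a\|^2+\|Ka+d\|^2$, which is the squared norm of the mean in (2).

On the event above, the whitened and centered $y$ data thus have law $\mathcal N(A\vartheta,I)$. Here $\|A\|\le1$, $A$ depends only on the $x$ path, and $\vartheta$ is the mean in (2) at $\sqrt{1+\delta_T}\,(a,d)$. Such data can be generated from $X\sim\mathcal N(\vartheta,I)$ as $AX+(I-AA')^{1/2}Z$, with $Z$ an independent standard Gaussian vector.

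Simulate the $x$ path, generate $y$ in this way, and apply the given test. This defines a randomized test in (2). Its rejection probability at $\sqrt{1+\delta_T}\,(a,d)$ differs by $o(1)$, uniformly in $(a,d)$, from that of the given test at $h(a,d)$.

For $\|a\|^2\le2\lambda_T$, both $h(0,Ka)$ and $h(a,0)$ have squared norm $O(\sqrt q)$. The first satisfies $H_0$, and the second satisfies $BD$. Since $\|K\|$ is bounded, $\nu\ge cq\to\infty$. Local validity gives the hypothesis of Lemma A.1 with $\lambda=(1+\delta_T)\lambda_T$, and its conclusion gives the claim. ∎

### A.6 Proofs of Corollary 1 and Proposition 1

We use the fact that the average of $e^{a'x}$ over a sphere $\|a\|^2=\lambda>0$ is strictly increasing in $\|x\|$.

**Corollary 1.** The Wald statistic is $\chi^2_q$ with noncentrality $\lambda$, so (F1) gives $\mathcal E=1$. Theorem 1(ii) with $\nu=q/(2\rho-1)$ gives $\mathcal E=\sqrt{2\rho-1}$.

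When $d=0$ is known, $(S+U)/\sqrt\rho\sim\mathcal N(\sqrt\rho\,a,I)$ is sufficient. Its chi-square test is most powerful against each spherical mixture, and its power is increasing in $\|a\|$. It is therefore maximin, which gives $\mathcal E=\rho$.

**Proposition 1(i).** Given $H$, the likelihood ratio of the spherical mixture of alternatives $(a,0)$ to the null is strictly increasing in $\|S+U\|$. So $\varphi_C$ is the almost everywhere unique most powerful test of conditional level $\ell$.

The Wald test also has conditional level $\ell$. It differs from $\varphi_C$ whenever $U\ne0$, because the two acceptance balls have different centers. Its average power over the sphere is thus strictly smaller. Both power functions are constant on spheres, which gives the claim.

**Proposition 1(ii).** At $(a,-Ka)$, $H$ has the same law as at $(0,0)$. The likelihood ratio of the spherical mixture of these alternatives to $(0,0)$ is strictly increasing in $\|S\|$. Hence $\varphi_W$ is the almost everywhere unique maximizer of average power among level $\ell$ tests.

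**Proposition 1(iii).** Robustness follows from the union bound. The noncentral chi-square family has monotone likelihood ratio. The power of the Wald test is therefore a concave function of its level that vanishes at zero, which gives the factor $1-\epsilon$. The last claim is (5) at level $\epsilon\ell$. ∎

### A.7 Proof of Theorem 4

Put $y=\sqrt{q\rho}/s$.

**Lower bound.** If $(s/\rho)\log(1+y)\le1$, apply (6) to a vector with one nonzero coordinate. Otherwise it suffices to treat $\|a\|^2=2c(s/\rho)\log(1+y)$, with $c\le1/4$.

Form $s$ disjoint blocks of $b=\lfloor q/s\rfloor\ge q/(2s)$ coordinates. In each block independently, choose one position uniformly and give it the value $\pm A$ with a random sign. Here $x:=\rho A^2=2c\log(1+y)$.

Put $h=(\rho-1)A^2$. Within a block, the posterior probability of position $i$ and sign $\pm$ is $e^{\pm AU_i}/(2\sum_j\cosh AU_j)$. The block's factor in $\mathbb Ee^{a'\tilde a}$ is therefore
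$$1+(\cosh A^2-1)\,\mathbb E\frac{\sum_i\cosh^2AU_i}{(\sum_j\cosh AU_j)^2}+\sinh(A^2)\,\mathbb E\frac{\sum_i\sinh^2AU_i}{(\sum_j\cosh AU_j)^2}.$$
The law of $(AU_j)_j$ has density $e^{-h/2}b^{-1}\sum_j\cosh AU_j$ relative to $\mathcal N(0,hI)$. Changing measure and using $\sum_j\cosh AU_j\ge b$, the two expectations are at most
$$\frac{e^{2h}+1}{2b}\le\frac{e^{2h}}b\qquad\text{and}\qquad\frac{e^{2h}-1}{2b}\le\frac{he^{2h}}b .$$
The factor is thus at most
$$1+e^{2h+A^2}(A^4/2+hA^2)/b\le1+x^2e^{2x}/(\rho b).$$
Since $\log(1+y)\le y/\sqrt{1+y}$ and $c\le1/4$, we have $xe^x\le2cy$. Multiplying over blocks,
$$\mathbb Ee^{a'\tilde a}\le\exp\{2(xe^x/y)^2\}\le e^{8c^2}.$$
For small $c$, (7) gives average power below $\pi$.

**Upper bound.** Suppose $\rho<2$. Draw an independent $Z\sim\mathcal N(0,I_q)$. The vectors $(S+Z)/\sqrt2$ and $(S-Z)/\sqrt2$ form experiment (2) with ratio $2$, violation $a/\sqrt2$ and $d=0$. Replacing $\rho$ by $2$ changes $\lambda_s$ by a bounded factor. We may therefore assume $\rho\ge2$.

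If $y\le1$, then $\lambda_s\ge1+\sqrt{q/\rho}\,\log2\ge c(1+\sqrt\nu)$, and Theorem 1(i) applies.

Now let $y>1$. Put $X=U/\sqrt{\rho-1}$, $\tau^2=8\log(1+y)$ and $v_i=X_i1\{|X_i|>\tau\}$. Reject when $v'S>z_\ell\|v\|$. The vector $v$ is a function of $H$, so this test is robust. Given $v\ne0$, its power is $\Phi(v'a/\|v\|-z_\ell)$.

At $(a,0)$ we have $X\sim\mathcal N(\vartheta,I)$ with $\vartheta=\sqrt{\rho-1}\,a$. Split $v=v_1+v_0$ into its parts on and off the support of $a$. Using $\mathbb E[Z^21\{|Z|>\tau\}]\le3e^{-\tau^2/4}$ for a standard normal $Z$,
$$\mathbb E\|v_1-\vartheta\|^2\le2s(\tau^2+1)\le4s\tau^2,\qquad \mathbb E\|v_0\|^2\le3q/y^2=3s^2/\rho .$$
If $\|a\|^2\ge C\lambda_s$, then $\|\vartheta\|^2\ge Cs\tau^2/16$. For large $C$, Markov's inequality gives a constant $C_1$, depending only on $\pi$, such that
$$\|v_1-\vartheta\|\le\|\vartheta\|/2\qquad\text{and}\qquad\|v_0\|\le C_1s/\sqrt\rho$$
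with probability at least $(1+\pi)/2$. On that event,
$$\frac{v'a}{\|v\|}\ge\frac{\|\vartheta\|\|a\|/2}{3\|\vartheta\|/2+C_1s/\sqrt\rho}\ge c_1\min\Big\{\|a\|,\frac{\rho\|a\|^2}s\Big\}\ge c_1\min\{\sqrt C,\,C\log2\},$$
where $c_1>0$ depends only on $\pi$. For large $C$ the power is at least $\pi$. ∎
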